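\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}

\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{nota}[teo]{Remark}
\newtheorem{ex}[teo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Compensated Convexity and the Optimal Order\\
of Accuracy of Morphological Cascades in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a grid of size $h$, the discrete Moreau envelope of a bounded function can be computed exactly by $O(1/h)$ nearest neighbour erosions whose weights change from step to step. We ask how accurate such a cascade can be when the kernel is not quadratic. We work in the plane, with kernels whose convex conjugate $H$ is smooth and has positive definite Hessian. For Lipschitz semiconcave data we construct cascades of $O(1/h)$ erosions and dilations on the $3\times3$ stencil with uniform error $O(h^{13/7}\log^4(1/h))$. We then prove that no cascade of $O(1/h)$ such steps has error $o(h^{13/7})$, even on affine data, unless $H$ is a sum of eight ridge functions in the directions of the stencil on the range of slopes considered. In that case the optimal order is two. For a square stencil whose pairs of points determine $d$ directions, $13/7$ is replaced by $2-1/(d-1)$. The construction uses the upper compensated convex transform and discrepancy theory, and the lower bound comes from an integrality obstruction. For data that are only Lipschitz we obtain the optimal error $O(h)$.
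\end{abstract}

\medskip
{\bf 2020 Mathematics Subject Classification}: 65M15, 68U10, 52A41, 41A25, 11K38

\section{Introduction}\label{Sec.Intro}

There are two parts to this paper. The first constructs schemes on a fixed stencil that approximate inf-convolutions with non-quadratic kernels to an order between one and two. The second shows that no scheme of the same kind has a higher order. Both are prompted by the algorithm with which Zhang, Orlando and Crooks \cite{ZOC} compute compensated convex transforms.

Recall that the lower and upper Moreau envelopes of $f:\R^2\to\R$ are
\[
M_\lambda f(x)=\inf_v\{f(x-v)+\lambda|v|^2\},\qquad M^\lambda f=-M_\lambda(-f).
\]
The upper compensated convex transform of \cite{Zha08} is a mixed Moreau envelope \cite[Section 1]{ZOC}:
\begin{equation}\label{Eq.Cu}
C^u_\lambda f:=\lambda|\cdot|^2-\mathsf{co}\big[\lambda|\cdot|^2-f\big]=M_\lambda M^\lambda f,
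\end{equation}
where $\mathsf{co}$ denotes the convex envelope. Building on the distance transforms of \cite{SM92,HM94}, the authors of \cite{ZOC} evaluate $M_\lambda f$ on the grid $h\Z^2$ by the iteration
\begin{equation}\label{Eq.ZOC}
f_0=f,\qquad f_j(x)=\min_{r\in\Z^2,\ |r|_\infty\le1}\big\{f_{j-1}(x-hr)+\lambda h^2(2j-1)|r|^2\big\}.
\end{equation}
They prove that for bounded $f$ it reaches the infimum over the whole grid in $O(1/h)$ steps, and that for Lipschitz $f$ this infimum is within $O(h)$ of $M_\lambda f$. If $f$ is also semiconcave, the error is $O(h^2)$, as we recall in Section \ref{Sec.Scheme}.

Now $M_\lambda f$ is the solution at time one of a Hamilton--Jacobi equation. Thus \eqref{Eq.ZOC} is a monotone nearest neighbour scheme for that equation which takes the usual number of steps and has order two. Monotone schemes that repeat one fixed step have order at most one, apart from degenerate cases \cite{God59,HHL76}. The iteration \eqref{Eq.ZOC} escapes this barrier because its weights depend on $j$. This raises the following question.

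\begin{quote}
\emph{If the paraboloid is replaced by another kernel, what is the best order of accuracy that $O(1/h)$ local erosions and dilations can reach?}
\end{quote}

To state the answer, let $H:\R^2\to\R$ be convex, with conjugate $H^*$, and put
\begin{equation}\label{Eq.MH}
M_Hf(x)=\inf_v\{f(x-v)+H^*(v)\}.
\end{equation}
This is the Hopf--Lax formula for $u_t+H(\nabla u)=0$ at time one \cite{CS04}. It is also the greyscale erosion of $f$ with kernel $H^*$. The choice $Q_\lambda(p)=|p|^2/(4\lambda)$ gives $M_\lambda$, and $H(p)=\sqrt{1+|p|^2}$ gives the rolling ball erosion of \cite{Ste86}.

Fix an integer $k\ge1$ and the stencil $S_k=\{r\in\Z^2:|r|_\infty\le k\}$. For weights $w:S_k\to\R\cup\{+\infty\}$, not all infinite, define the \emph{steps}
\begin{equation}\label{Eq.Steps}
\begin{split}
E_wf(x)&=\min_{r\in S_k}\{f(x-hr)+hw(r)\}\qquad\text{(erosion)},\\
D_wf(x)&=\max_{r\in S_k}\{f(x+hr)-hw(r)\}\qquad\text{(dilation)}.
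\end{split}
\end{equation}
A \textbf{cascade of length $m$} is a composition of $m$ steps. Each step has its own weights, which may depend on $h$ but not on $x$ or $f$. Let $e_1,\dots,e_d$ be the primitive integer vectors with $|e_i|_\infty\le2k$, one from each pair $\pm e$. They represent the directions determined by pairs of points of $S_k$. Set
\begin{equation}\label{Eq.gamma}
\gamma=2-\frac1{d-1}.
\end{equation}
For the $3\times3$ stencil $d=8$ and $\gamma=13/7$. For the $5\times5$ stencil $d=24$ and $\gamma=45/23$.

Suppose that $H$ is smooth with positive definite Hessian, and consider $R$-Lipschitz data with a fixed semiconcavity constant. Theorems \ref{Thm.Upper} and \ref{Thm.Lower} give the following alternative for cascades of length at most $C/h$, where $C$ is large enough.
\begin{itemize}
\item[$(a)$] If $H(p)=\sum_{i=1}^d\phi_i(e_i\cdot p)$ for $|p|\le R$, with smooth $\phi_i$, then the least worst-case error is of order $h^2$.
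\item[$(b)$] For every other $H$ it lies between constant multiples of $h^\gamma$ and $h^\gamma\log^4(1/h)$.
\end{itemize}
So the $3\times3$ stencil beats first order for every such kernel, however anisotropic. On the other hand, no fixed stencil reaches second order for the rolling ball.

The decomposition of structuring functions has a long history in mathematical morphology. Search methods for exact decompositions are given in \cite{ZH86,CKH96}. Engbers, van den Boomgaard and Smeulders \cite{EBS01} obtain $3\times3$ decompositions of concave structuring functions that separate along the axes. Together with \cite{ZOC}, this is the closest earlier work, and these separable kernels have the form in $(a)$. For monotone schemes, the classical estimate for Lipschitz data is $O(h^{1/2})$ \cite{CL84}; recent $L^p$ estimates for convex $H$ are in \cite{BC}. Max-plus approximation theory \cite{GMQ11} studies one maximum of many terms, whereas a cascade leads to a sum of many maxima of few terms. We know of no earlier result that determines the order in case $(b)$, or gives a cascade of order above one there.

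Our construction borrows stratified sampling and discrepancy methods from the approximation of zonoids by zonotopes \cite{BL88,Mat96}. Here, however, the summands must have integer gradients and cannot be rescaled. This constraint produces the exponent $\gamma$. Indeed, $d-1$ differences of step $\ell$, one along each of $d-1$ kink directions, cancel the kinks in those directions except near their ends, and they keep slopes integral. At the scale $\ell\sim h^{1/(d-1)}$ the same differences of $H/h$ have slope about $1/2$, which few kinks cannot imitate well.

Section \ref{Sec.Notat} collects background material. The main results are stated in Section \ref{Sec.Main}, the scheme is described in Section \ref{Sec.Scheme}, and Section \ref{Sec.Ex} treats two examples. Section \ref{Sec.Conc} contains final remarks, and the proofs are in the Appendix.

\section{Notation and Preliminaries}\label{Sec.Notat}

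We write $B_R=\{p\in\R^2:|p|\le R\}$, $t_+=\max\{t,0\}$ and $\|f\|_h=\sup_{h\Z^2}|f|$. For $R,\kappa>0$, let $\cF(R,\kappa)$ be the class of $R$-Lipschitz functions $f:\R^2\to\R$ such that $f-\kappa|\cdot|^2$ is concave. Positive constants $c,C$ may change from line to line. They never depend on $h$, on $f$, on the cascade, or on the large parameter $N$ used below.

Let $G,G_1,G_2$ be finite convex functions on $\R^2$. The operator $M_G$ preserves order, commutes with adding constants, does not increase Lipschitz constants, and maps $\cF(R,\kappa)$ into itself. Conjugation turns sums into inf-convolutions \cite[Theorem 16.4]{Roc70}, and an $R$-Lipschitz function equals its inf-convolution with $R|\cdot|$. Hence, for $R$-Lipschitz $f$,
\begin{align}
M_{G_1+G_2}f&=M_{G_1}M_{G_2}f,\label{Eq.Semi}\\
M_Gf(x)&=\inf_v\Big\{f(x-v)+\sup_{p\in B_R}\big(p\cdot v-G(p)\big)\Big\}.\label{Eq.Trunc}
\end{align}
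In particular $M_Gf$ depends only on $G|_{B_R}$. From \eqref{Eq.Cu} we have
\begin{equation}\label{Eq.Tight}
C^u_\lambda f\ge f,\qquad\text{with equality if } f\in\cF(R,\kappa)\text{ and }\lambda\ge\kappa.
\end{equation}

Cascades also preserve order and commute with adding constants. They are therefore nonexpansive for $\|\cdot\|_h$.

\begin{defi}
A \emph{step symbol} is a function $T_w(p)=\max_{r\in S_k}\{p\cdot r-w(r)\}$. The \emph{symbol} of a cascade with weights $w_1,\dots,w_m$ is $F=\sum_j\pm T_{w_j}$, with the sign $+$ for erosions and $-$ for dilations.
\end{defi}

The set of step symbols is invariant under translations of $p$ and under adding constants. If $f(x)=p\cdot x$ and the cascade $\cC$ has symbol $F$, then
\begin{equation}\label{Eq.Affine}
\cC f=f-hF(p),\qquad M_Hf=f-H(p).
\end{equation}

Let $u_i\in\Z^2$ be $e_i$ turned through a right angle, let $\partial_{u}=u\cdot\nabla$, and define
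\[
\cL=\partial_{u_1}\partial_{u_2}\cdots\partial_{u_d}.
\]
The kinks of any step symbol lie on boundedly many segments, rays or lines, each parallel to some $u_i$. The next fact is classical \cite{Pin15}.

\begin{prop}\label{Prop.Ridge}
Let $G\in C^\infty(\R^2)$ and let $B$ be a closed disc. Then $\cL G=0$ on $B$ if and only if $G(p)=\sum_{i=1}^d\phi_i(e_i\cdot p)$ on $B$ for some $\phi_i\in C_c^\infty(\R)$.
\end{prop}

We also need a multiple choice form of the Beck--Fiala theorem \cite{BF81}; compare \cite{DS03}. The short proofs of both propositions are recalled in the Appendix.

\begin{prop}\label{Prop.BF}
Let $Y_1,\dots,Y_m$ be random vectors in $\R^n$, all of whose values have $\ell^1$ norm at most $\beta$. Then one can choose a value $y_j$ of each $Y_j$ such that $|\sum_j(y_j-\E Y_j)|_\infty\le2\beta$.
\end{prop}

\section{Main Results}\label{Sec.Main}

Throughout this section $k\ge1$ and $R,\kappa>0$ are fixed, and we assume that
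\begin{equation}\label{Eq.Hyp}
H\in C^\infty(\R^2),\qquad \nabla^2H(p)\ \text{is positive definite for every }p.
\end{equation}
Constants may depend on $H,k,R$ and $\kappa$. We begin with the upper bound.

\begin{teo}\label{Thm.Upper}
For every $0<h\le1/2$ there is a cascade $\cC$ on $S_k$, of length at most $C/h$, such that
\begin{equation}\label{Eq.Upper}
\|\cC f-M_Hf\|_h\le Ch^{\gamma}\log^4(1/h)\qquad\text{for all }f\in\cF(R,\kappa).
\end{equation}
If $\cL H=0$ on $B_R$, the right-hand side can be replaced by $Ch^2$.
\end{teo}

\begin{nota}
Neither $f$ nor $M_Hf$ need be differentiable. The estimate holds at all grid points, including those next to shocks.
\end{nota}

The lower bounds use only affine data. For a cascade $\cC$ let
\[
\mathrm{err}(\cC)=\sup\big\{\|\cC f-M_Hf\|_h:\ f(x)=p\cdot x,\ p\in B_R\big\}.
\]

\begin{teo}\label{Thm.Lower}
There are $c,h_0>0$ such that the following holds for $h\le h_0$ and every cascade $\cC$ on $S_k$ of length $m$.
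\begin{itemize}
\item[$(i)$] $\mathrm{err}(\cC)\ge c(1+m)^{-2}$.
\item[$(ii)$] If $\cL H\not\equiv0$ on $B_R$, then
\[
\mathrm{err}(\cC)\ge\frac{c\,h}{1+m\,h^{1/(d-1)}}.
\]
In particular, $m\le A/h$ implies $\mathrm{err}(\cC)\ge c\,h^\gamma/(1+A)$.
\item[$(iii)$] If $\cL H\not\equiv0$ on $B_R$ and $\cC$ consists of erosions only, then $\mathrm{err}(\cC)\ge c\,h^\gamma$, whatever the length $m$.
\end{itemize}
\end{teo}

With Proposition \ref{Prop.Ridge}, these two theorems prove the alternative stated in the Introduction. In general the dilations in Theorem \ref{Thm.Upper} cannot be omitted (Example \ref{Ex.Ball}). They can be omitted for perturbations of the paraboloid, so $\gamma$ is also the exponent for the classical problem of decomposition into erosions.

\begin{coro}\label{Cor.Erosions}
Let $\Theta$ be a sufficiently large constant. Then Theorem \ref{Thm.Upper} holds for $H+\Theta|\cdot|^2$ with a cascade of erosions only. If $\cL H\not\equiv0$ on $B_R$, no cascades of erosions on $S_k$, of any length, approximate $M_{H+\Theta|\cdot|^2}$ with error $o(h^\gamma)$ uniformly on $\cF(R,\kappa)$.
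\end{coro}

For isotropic kernels the exceptional case has a simple description.

\begin{coro}\label{Cor.Radial}
Let $H$ be radial. There is a stencil $S_k$ on which cascades of length $O(1/h)$ attain the error $O(h^2)$, uniformly on $\cF(R,\kappa)$, if and only if $H|_{B_R}$ is a polynomial.
\end{coro}

Finally, the first order estimate of \cite[Section 4]{ZOC} extends to all our kernels.

\begin{coro}\label{Cor.Lip}
For every $0<h\le1/4$ there is a cascade $\cC$ on the $3\times3$ stencil, of length at most $C/h$, such that $\|\cC f-M_Hf\|_h\le Ch$ for all $R$-Lipschitz functions $f$.
\end{coro}

\begin{nota}
No method that uses only grid values has a better order on this class. The functions $0$ and $-R\,\mathrm{dist}(\cdot,h\Z^2)$ agree on the grid. Taking for $v$ in \eqref{Eq.MH} the cell centre nearest to $\nabla H(0)$ shows that their envelopes differ there by at least $Rh/\sqrt2-Ch^2$ for small $h$.
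\end{nota}

\section{Numerical Scheme}\label{Sec.Scheme}

For a cascade of erosions, accuracy on affine data implies accuracy of the same order on semiconcave data.

\begin{prop}\label{Prop.Symbol}
Let $G\in C^1(\R^2)$ be convex, and let $\widetilde G\in C^2(\R^2)$ agree with $G$ on $B_R$. Let $\cE$ be a cascade of erosions whose symbol satisfies $|hF-\widetilde G|\le\eta$ on $B_{R+1}$, where $0<\eta\le1$. Then, on the grid,
\begin{itemize}
\item[$(i)$] $\cE f\ge M_Gf-\eta$ for every $R$-Lipschitz $f$;
\item[$(ii)$] $\cE f\le M_Gf+C\eta$ for every $f\in\cF(R,\kappa)$, where $C=C(\widetilde G,R,\kappa)$.
\end{itemize}
\end{prop}

For instance, let $\cE_0$ consist of the first $m_0=\lceil(R+1)/(2\lambda h)\rceil$ steps of \eqref{Eq.ZOC}. Its symbol satisfies
\[
hF_0(p)=h\sum_{l=1}^2\sum_{j=1}^{m_0}\big(|p_l|-\lambda h(2j-1)\big)_+
=\max_{r\in S_{m_0}}\{p\cdot hr-\lambda|hr|^2\}.
\]
Completing the square gives
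\begin{equation}\label{Eq.F0}
|hF_0-Q_\lambda|\le\lambda h^2/2\quad\text{on }B_{R+1},
\end{equation}
which yields the second order accuracy mentioned in the Introduction.

The following approximation theorem is the core of the construction. It needs no convexity.

\begin{teo}\label{Thm.Approx}
Let $H\in C^\infty(\R^2)$ and let $B$ be a closed disc. For every sufficiently large $\Theta$ there is a $C$ with the following property. For every real $N\ge2$ there is a sum $F$ of at most $CN$ step symbols on $S_k$ such that
\[
\big|F-N(H+\Theta|\cdot|^2)\big|\le CN^{-1+1/(d-1)}\log^4N\quad\text{on }B.
\]
If $\cL H=0$ on $B$, the right-hand side can be replaced by $C/N$.
\end{teo}

The added quadratic term is removed by compensation. By \eqref{Eq.Cu}, \eqref{Eq.Semi} and \eqref{Eq.Tight},
\[
M_{G+Q_\lambda}M^\lambda f=M_G\,C^u_\lambda f=M_Gf\qquad\text{for }f\in\cF(R,\kappa),\ \lambda\ge\kappa.
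\]
So an upper Moreau envelope taken beforehand cancels the extra erosion. To make $\lambda$ large enough we divide $H$ into $J$ equal parts, where $J$ does not depend on $h$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE Take $\Theta>0$ from Theorem \ref{Thm.Approx}, with $B=B_{R+1}$.
\STATE Fix an integer $J\ge8\kappa\Theta$, and set $\lambda=J/(4\Theta)$, $N=1/(Jh)$.
\STATE Let $\cE$ be a cascade of erosions whose symbol is given by Theorem \ref{Thm.Approx}.
\STATE Let $\cD$ be the cascade of dilations $\cD f=-\cE_0(-f)$.
\FOR{$j=1,\dots,J$}
\STATE $f\leftarrow\cE\cD f$
\ENDFOR
\end{algorithmic}
\caption{\label{Algo}Approximation of $M_Hf$ for $f\in\cF(R,\kappa)$ and small $h$.}
\end{algorithm}

\section{Examples}\label{Sec.Ex}

\begin{ex}\textbf{Anisotropic paraboloids.}
Let $H^*$ be any positive definite quadratic form. Then $H$ is quadratic and $\cL H=0$. Hence the $3\times3$ stencil gives order two on $\cF(R,\kappa)$ for every orientation and eccentricity. The same holds for any $H$ satisfying \eqref{Eq.Hyp} that is a polynomial of degree at most seven on $B_R$.
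\end{ex}

\begin{ex}\label{Ex.Ball}\textbf{The rolling ball.}
Let $H(p)=\sqrt{1+|p|^2}$, so that $H^*(v)=-\sqrt{1-|v|^2}$ for $|v|\le1$ and $H^*=+\infty$ elsewhere. By Corollary \ref{Cor.Radial} and Theorem \ref{Thm.Upper}, $\cL H\not\equiv0$ on $B_R$ for all $k$ and $R$. The optimal exponent is therefore $13/7$ on the $3\times3$ stencil and $45/23$ on the $5\times5$ stencil.

For large $R$, erosions alone on a fixed stencil do not even converge. The Hessian of a step symbol has the form $\sum_i\mu_i\,e_i\otimes e_i$ with measures $\mu_i\ge0$. Fix a unit vector $u$ orthogonal to no $e_i$. Then every sum $F$ of step symbols satisfies $\partial_u^2F\ge c_k\,\mathrm{tr}\,\nabla^2F$, with $c_k>0$, and this inequality passes to uniform limits of $hF$. But at $p=tu$ we have $\partial_u^2H\le(1+t^2)^{-1}\,\mathrm{tr}\,\nabla^2H$.
\end{ex}

\section{Conclusions}\label{Sec.Conc}

In the plane, under \eqref{Eq.Hyp} and for Lipschitz semiconcave data, we have determined the optimal exponent for cascades of length $O(1/h)$ on every square stencil. It is two when $H$ is a sum of ridge functions in the directions of the stencil, and $2-1/(d-1)$ otherwise.

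In the second case our bounds differ by the factor $\log^4(1/h)$, and we do not know whether any logarithm is needed. We have not determined the exponent in higher dimensions. The lower bound concerns the steps \eqref{Eq.Steps}; it says nothing about schemes that average values or keep several intermediate images. Finally, the results are asymptotic. The constants have not been optimised and the scheme has not been implemented.

\appendix
\section{Appendix: Proofs of main results}

\noindent{\bf Proof of Proposition \ref{Prop.Ridge}.}
Since $\partial_{u_i}$ annihilates functions of $e_i\cdot p$, one implication is clear. For the other, use induction on the number of directions. The inductive hypothesis gives $\partial_{u_d}G=\sum_{i<d}\psi_i(e_i\cdot p)$ on $B$. Choose $\phi_i$ with $\phi_i'=\psi_i/(e_i\cdot u_d)$. Then $G-\sum_{i<d}\phi_i(e_i\cdot p)$ is constant on each chord of $B$ parallel to $u_d$. Its restriction to the line through the centre of $B$ parallel to $e_d$ defines a smooth $\phi_d$. Finally, multiply each $\phi_i$ by a cut-off function. \hfill\qed

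\medskip
\noindent{\bf Proof of Proposition \ref{Prop.BF}.}
Write $\E Y_j=\sum_\alpha\theta_{j\alpha}y_{j\alpha}$ as a finite convex combination of values of $Y_j$. Call $(j,\alpha)$ floating if $0<\theta_{j\alpha}<1$, and suppose that there are $\nu>0$ floating pairs. At most $\nu/2$ indices $j$ occur in them. Call a coordinate $i$ large if the sum of $|y_{j\alpha}(i)|$ over the floating pairs exceeds $2\beta$. Fewer than $\nu/2$ coordinates are large.

We can therefore move the floating coefficients along a line, keeping fixed each $\sum_\alpha\theta_{j\alpha}$ and each large coordinate of $\sum\theta_{j\alpha}y_{j\alpha}$, until a further coefficient reaches $0$ or $1$. Repeat until none is floating. A coordinate does not change while it is large, and afterwards it changes by at most $2\beta$ in total. \hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{Thm.Upper}.}
We use Proposition \ref{Prop.Symbol} and Theorem \ref{Thm.Approx}, which are proved independently below. By \eqref{Eq.Trunc}, $|M_Hf-f|\le\max_{B_R}|H|$. So the empty cascade suffices when $h$ is bounded away from zero, and we assume that $h$ is small.

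Add to $H$ a smooth convex function that vanishes on $B_R$ and has Hessian $2I$ outside a larger disc. By \eqref{Eq.Trunc} this does not change $M_Hf$. We may thus assume that $H$ is uniformly convex, so that
\begin{equation}\label{Eq.kappa0}
H^*-\kappa_0|\cdot|^2\ \text{ is finite and concave for some }\kappa_0>0.
\end{equation}

Take the notation of Algorithm \ref{Algo}, and put $G=H/J$. Note that $\lambda\ge2\kappa$ and $hN(H+\Theta|\cdot|^2)=G+Q_\lambda$. Thus Proposition \ref{Prop.Symbol} applies to $\cE$ and $G+Q_\lambda$, with $\eta=Ch^\gamma\log^4(1/h)$. If $\cL H=0$ on $B_R$, we instead apply Theorem \ref{Thm.Approx} to the ridge sum $\widetilde H$ of Proposition \ref{Prop.Ridge} that agrees with $H$ on $B_R$. The proposition then applies with $\widetilde G=\widetilde H/J+Q_\lambda$ and $\eta=Ch^2$. In both cases, by \eqref{Eq.F0}, it also applies to $\cE_0$ and $Q_\lambda$ with the same $\eta$. We claim that
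\begin{equation}\label{Eq.Macro}
\|\cE\cD f-M_Gf\|_h\le C\eta\qquad\text{for }f\in\cF(R,\kappa).
\end{equation}

For the upper estimate, note that the quadratic form $\kappa|y|^2-\lambda|x-y|^2-2\kappa|x|^2$ is nonpositive. Hence $f(y)-\lambda|x-y|^2-2\kappa|x|^2$ is jointly concave. Taking the supremum in $y$ shows that $M^\lambda f\in\cF(R,2\kappa)$. Part $(i)$ of the proposition for $\cE_0$ gives $\cD f\le M^\lambda f+\eta$. Part $(ii)$ for $\cE$ then gives
\[
\cE\cD f\le M_{G+Q_\lambda}M^\lambda f+C\eta=M_GC^u_\lambda f+C\eta=M_Gf+C\eta.
\]

For the lower estimate we use a Lasry--Lions type minorant \cite{LL86},
\[
\tilde f(y)=\sup_x\{M_Gf(x)-G^*(x-y)\}.
\]
By definition, $\tilde f\le f$ and $M_G\tilde f\ge M_Gf$. The function $\tilde f$ is $R$-Lipschitz, and \eqref{Eq.kappa0} shows that $-\tilde f\in\cF(R,J\kappa_0)$. Part $(ii)$ for $\cE_0$ gives $\cD f\ge\cD\tilde f\ge M^\lambda\tilde f-C\eta$. Part $(i)$ for $\cE$ and \eqref{Eq.Tight} then give
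\[
\cE\cD f\ge M_GC^u_\lambda\tilde f-C\eta\ge M_G\tilde f-C\eta\ge M_Gf-C\eta.
\]
This proves \eqref{Eq.Macro}.

Since $M_G$ preserves $\cF(R,\kappa)$ and $\cE\cD$ is nonexpansive, \eqref{Eq.Semi} and \eqref{Eq.Macro} imply $\|(\cE\cD)^Jf-M_Hf\|_h\le CJ\eta$. The length of $(\cE\cD)^J$ is $O(1/h)$. \hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{Thm.Lower}.}
Let $N=1/h$ and let $F=\sum_{j=1}^m\pm T_j$ be the symbol of $\cC$. By \eqref{Eq.Affine},
\[
\mathrm{err}(\cC)=h\sup_{B_R}|F-NH|.
\]

\textit{Part $(i)$:} On a diameter of $B_R$ the function $F$ has at most $Cm$ kinks. So it is affine on a segment of length at least $c/(1+m)$. On such a segment $H$ differs from every affine function by at least $c(1+m)^{-2}$ somewhere, by \eqref{Eq.Hyp}.

\textit{Part $(ii)$:} Choose an interior point $p_0$ of $B_R$ with $a=\cL H(p_0)\ne0$. Let $U$ be a disc with centre $p_0$ and radius $\varrho$, so small that the concentric disc of radius $2\varrho$ lies in $B_R$ and $\cL H/a\in[1/2,3/2]$ on $U$. Define
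\[
\ell=(2N|a|)^{-1/(d-1)},\qquad \Delta_iG(p)=G(p+\ell u_i)-G(p),\qquad \Delta=\Delta_2\cdots\Delta_d.
\]
Fix an open square $W$, with a side parallel to $u_1$, inside the concentric disc of radius $\varrho/2$. For small $h$, the values of $\Delta G$ on $W$ involve only values of $G$ on $U$. For $p\in W$ we have
\[
\partial_{u_1}\Delta(NH)(p)=N\ell^{d-1}\int_{[0,1]^{d-1}}\cL H\Big(p+\ell\sum_{i\ge2}t_iu_i\Big)\,dt,
\]
and therefore
\begin{equation}\label{Eq.Half}
\tfrac14\le\mathrm{sign}(a)\,\partial_{u_1}\Delta(NH)\le\tfrac34\quad\text{on }W.
\end{equation}

In contrast, $t\mapsto\Delta F(p+tu_1)$ is piecewise affine with \emph{integer} slopes. We count its kinks. Let $m'\le m$ be the number of $T_j$ that are not affine on $U$. The others satisfy $\Delta T_j=0$ on $W$.

The measure $\partial_{u_1}^2T_j$ is a combination, with bounded coefficients, of the length measures on the boundedly many edges along which $T_j$ has a kink. Edges parallel to $u_1$ have coefficient zero. If an edge is parallel to $u_i$ with $i\ge2$, then $\Delta_i$ applied to its length measure has total variation at most $2\ell|u_i|$. The other $d-2$ differences multiply this by at most $2^{d-2}$. Hence $\partial_{u_1}^2\Delta F$ has total variation at most $Cm'\ell$ in $W$.

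By Fubini's theorem, there is a segment crossing $W$ in the direction $u_1$ on which the slope of $\Delta F$ has total variation at most $Cm'\ell$. Each kink contributes at least one. So $\Delta F$ has a constant integer slope on a subsegment of length at least $c/(1+m'\ell)$. There, by \eqref{Eq.Half}, the slope of $\Delta(F-NH)$ has constant sign and modulus at least $1/4$. Consequently
\begin{equation}\label{Eq.Low}
2^{d-1}\sup_U|F-NH|\ \ge\ \sup_W|\Delta(F-NH)|\ \ge\ \frac{c}{1+m'\ell},
\end{equation}
which proves $(ii)$.

\textit{Part $(iii)$:} We may assume $|F-NH|\le1$ on $B_R$. By \eqref{Eq.Low} it suffices to show that $m'\le CN$. Let $\mathcal A(G)$ be the mean of $G$ on the circle $|p-p_0|=2\varrho$, minus $G(p_0)$. This functional is linear and is nonnegative on convex functions. Also $\mathcal A(F)\le CN$.

Suppose that $T_j$ is not affine on $U$, and let $l_0$ be one of its affine pieces with $l_0(p_0)=T_j(p_0)$. Another piece $l_1$ exceeds $l_0$ at some $p_1\in U$. Then $r=\nabla l_1-\nabla l_0$ is a nonzero integer vector, and
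\[
T_j(p)-l_0(p)\ge\big(r\cdot(p-p_1)\big)_+\ge\big(r\cdot(p-p_0)-\varrho|r|\big)_+.
\]
Averaging over the circle gives $\mathcal A(T_j)\ge c\varrho$. As $F=\sum_jT_j$, it follows that $m'\le CN$. \hfill\qed

\medskip
\noindent{\bf Proof of Corollary \ref{Cor.Erosions}.}
Combine Theorem \ref{Thm.Approx}, for $N=1/h$ and $B=B_{R+1}$, with Proposition \ref{Prop.Symbol}. If $\cL H=0$ on $B_R$, use $\widetilde H$ as in the proof of Theorem \ref{Thm.Upper}. The lower bound is Theorem \ref{Thm.Lower}$(iii)$, since $\cL$ annihilates quadratics. \hfill\qed

\medskip
\noindent{\bf Proof of Corollary \ref{Cor.Radial}.}
A polynomial is annihilated by $\cL$ once $d$ exceeds its degree, and then Theorem \ref{Thm.Upper} gives order two. Conversely, order two forces $\cL H=0$ on $B_R$, by Theorem \ref{Thm.Lower}$(ii)$. As $H$ is radial, every rotated copy of $\cL$ also annihilates $H$ on $B_R$. Choose a copy that has no direction in common with $\cL$. The two operators correspond to coprime binary forms of degree $d$. Their Sylvester matrix is invertible, so every binary form of degree $2d-1$ lies in the ideal they generate. Thus all derivatives of $H$ of order $2d-1$ vanish on $B_R$. \hfill\qed

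\medskip
\noindent{\bf Proof of Corollary \ref{Cor.Lip}.}
We may assume \eqref{Eq.kappa0}. Let $f_t=M_{tH}f$. Since $(tH)^*=tH^*(\cdot/t)$, the function $g_t(x)=f_t(tx)/t$ belongs to $\cF(R,\kappa_0)$, and $M_Hg_t(x)=f_{2t}(tx)/t$.

For $t\ge2h$, take the cascade of Theorem \ref{Thm.Upper} for $k=1$, $\kappa=\kappa_0$ and grid size $h/t$. Let $\cC_t$ be the cascade with the same weights on the grid of size $h$. It has length at most $Ct/h$, and rescaling \eqref{Eq.Upper} gives
\[
\|\cC_tf_t-f_{2t}\|_h\le Ct(h/t)^{3/2}.
\]
Choose $t_0=2^{-n}\in[2h,4h)$ and apply $\cC_{t_0},\cC_{2t_0},\dots,\cC_{1/2}$ to $f$ in this order. By \eqref{Eq.Trunc}, $|f_{t_0}-f|\le Ch$. Since cascades are nonexpansive, the total error is at most $Ch+Ch\sum_t(h/t)^{1/2}\le Ch$. The total length is at most $\sum_tCt/h\le C/h$. \hfill\qed

\medskip
\noindent{\bf Proof of Proposition \ref{Prop.Symbol}.}
We have $\cE f(x)=\min_v\{f(x-v)+b(v)\}$, where
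\[
b(v)=\min\Big\{h\sum_jw_j(r_j):\ r_j\in S_k,\ h\sum_jr_j=v\Big\}.
\]
The function $b$ is finite at finitely many grid points, and $b^*=hF$.

\textit{Part $(i)$:} For all $p\in B_R$ we have $b(v)\ge p\cdot v-G(p)-\eta$. Now use \eqref{Eq.Trunc}.

\textit{Part $(ii)$:} Since $G^*$ is lower semicontinuous and superlinear, the infimum $M_Gf(x)$ is attained at some $v_0$. By semiconcavity there is a $p\in B_R$ such that
\begin{equation}\label{Eq.Super}
f(x-v)\le f(x-v_0)+p\cdot(v_0-v)+\kappa|v-v_0|^2\qquad\text{for all }v.
\end{equation}
Minimality of $v_0$ gives $G^*(v)\ge G^*(v_0)+p\cdot(v-v_0)-\kappa|v-v_0|^2$. As $G^*$ is convex, $p\in\partial G^*(v_0)$. Thus $v_0=\nabla G(p)=\nabla\widetilde G(p)$ and $G^*(v_0)=p\cdot v_0-G(p)$.

Choose a grid point $v$ with $b(v)=p\cdot v-hF(p)$. For $|q|\le1$,
\[
q\cdot v\le hF(p+q)-hF(p)\le q\cdot v_0+C|q|^2+2\eta.
\]
Taking $q$ of length $\sqrt\eta$ in the direction of $v-v_0$ gives $|v-v_0|\le C\sqrt\eta$. Hence, by \eqref{Eq.Super},
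\[
\cE f(x)\le f(x-v)+b(v)\le M_Gf(x)+G(p)-hF(p)+\kappa|v-v_0|^2,
\]
and this is at most $M_Gf(x)+C\eta$. \hfill\qed

\medskip
\noindent{\bf Proof of Theorem \ref{Thm.Approx}.}
We use the two scales
\begin{equation}\label{Eq.Scales}
\ell=N^{-1/(d-1)},\qquad\varepsilon=\ell^{d-2}=\frac1{N\ell}.
\end{equation}
The part of $NH$ that is not a ridge sum will be approximated by $O(N)$ signed translates of two piecewise linear functions. Translates of the first are placed about $\varepsilon$ apart on $O(1/\ell)$ parallel lines. Translates of the second come in pairs of opposite sign at distance $O(\varepsilon)$, and they correct the error left between the lines.

\smallskip
\textit{Step 1: Two piecewise linear functions.}
Choose independent vectors $a_1,a_2\in\Z^2$, neither parallel to any $u_i$, and use the coordinates $p=sa_1+ya_2$. Integrals and convolutions are taken in these coordinates. The operator $\cL$ is a nonzero multiple of
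\[
\cL'=\prod_{i=1}^d(\partial_s+c_i\partial_y),
\]
where the $c_i$ are distinct nonzero rationals. The line $y=c_is$ is the line $e_i\cdot p=0$. Put $\omega_i=\prod_{l\ne i}(c_l-c_i)$. Lagrange interpolation gives
\begin{equation}\label{Eq.Lagr}
\sum_i\frac{(-c_i)^\alpha}{\omega_i}=
\begin{cases}0,&0\le\alpha\le d-2,\\ 1,&\alpha=d-1.\end{cases}
\end{equation}
Consider the multivariate truncated power \cite{Dah80}
\[
\Gamma(s,y)=\mathbf 1_{\{s>0\}}\sum_i\frac{(y-c_is)_+^{d-2}}{(d-2)!\,\omega_i}.
\]
The sum is annihilated by $\cL'$. By \eqref{Eq.Lagr}, its $s$-derivatives at $s=0$ vanish up to order $d-2$, and the derivative of order $d-1$ is $\delta(y)$. Hence $\cL'\Gamma=\delta$.

For a positive integer $q$, to be fixed in Step 2, let
\begin{align*}
K_1&=q\,\partial_y^{d-3}\Gamma=q\,\mathbf 1_{\{s>0\}}\sum_i\omega_i^{-1}(y-c_is)_+,\\
K_2&=q\,\partial_s^{d-3}\Gamma=q\,\mathbf 1_{\{s>0\}}\sum_i\omega_i^{-1}(-c_i)^{d-3}(y-c_is)_+.
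\end{align*}
By \eqref{Eq.Lagr}, both vanish outside the cone spanned by the rays $y=c_is$, $s\ge0$. They are continuous, and they are linear with rational gradient on each sector between consecutive rays.

\smallskip
\textit{Step 2: Realisation on the stencil.}
Let $\mathcal S$ be the set of finite sums of step symbols, and let $Z(p)=\sum_i(e_i\cdot p)_+$. We claim that there are positive integers $q,z$, depending only on $k$ and on the coordinates, such that
\begin{equation}\label{Eq.Gadget}
zZ+K_\nu\in\mathcal S\quad\text{and}\quad zZ-K_\nu\in\mathcal S\qquad(\nu=1,2).
\end{equation}

For nonempty $A\subset S_k$, the function $\sigma_A(p)=\max_{r\in A}r\cdot p$ is a step symbol. In particular, $\mathcal S$ contains all linear functions with integer gradient. Writing $e_i=r-r'$ with $r,r'\in S_k$, we see that it also contains $(e_i\cdot p)_+=\sigma_{\{r,r'\}}(p)+\sigma_{\{-r'\}}(p)$.

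Each $e_i$ that is not parallel to a standard axis is the hypotenuse of a right triangle with legs parallel to the standard axes and with vertex set $A_i\subset S_k$. Away from the axes, $\sigma_{A_i}$ has a kink only on one ray of the line $e_i\cdot p=0$, and $\sigma_{-A_i}$ only on the opposite ray. Subtracting rational multiples of these functions from $K_\nu/q$, we obtain a continuous function that is linear on each quadrant, with rational gradients. Such a function is a rational combination of $p_1$, $p_2$, $(p_1)_+$ and $(p_2)_+$. Choose $q$ to clear all the denominators.

It remains to remove negative coefficients. If a triangle $A$ has cyclically oriented edge vectors $b_1,b_2,b_3$, then
\[
-\sigma_A(p)=\sigma_{-A}(p)-\sum_{l=1}^3(b_l\cdot p)_+.
\]
Each $b_l$ is an integer multiple of some $e_i$, and $(-t)_+=t_+-t$. So $\pm K_\nu$ is an element of $\mathcal S$ plus an integer combination of the functions $(e_i\cdot p)_+$. This gives \eqref{Eq.Gadget} for large $z$.

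\smallskip
\textit{Step 3: An exact representation.}
Integrating $\cL'H$ repeatedly in $y$ and cutting off, we find $g\in C_c^\infty(\R^2)$ with $\partial_y^{d-2}g=\cL'H$ on $B$. Let $H_1=\Gamma*\partial_y^{d-2}g$. By Proposition \ref{Prop.Ridge},
\begin{equation}\label{Eq.Split}
H=H_1+\sum_i\phi_i(e_i\cdot p)\quad\text{on }B,\qquad\phi_i\in C_c^\infty(\R).
\end{equation}

For each $y$ and each $n\in\Z$, consider the measure $g(s,y)\,ds$ on $[n\ell,(n+1)\ell)$. Replace it by the combination of Dirac masses at the $d-2$ nodes $n\ell,\dots,(n+d-3)\ell$ that has the same moments of order at most $d-3$. The coefficients are integrals of $g$ against Lagrange polynomials, so they are $O(\ell)$.

The difference of the two measures has total variation $O(\ell)$, and its moments of order at most $d-3$ vanish. Thus for $1\le j\le d-2$ its $j$-fold primitive in $s$ is supported in $[n\ell,(n+d-3)\ell]$ and is $O(\ell^j)$. The construction commutes with $\partial_y$, so the same bounds hold for derivatives in $y$. Summing over $n$, we obtain
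\[
g(s,y)=\sum_n\delta(s-n\ell)\,g_n(y)+\partial_s^{d-2}V(s,y).
\]
Put $P=\partial_y^{d-2}V$, which is of class $C^1$ because $d\ge8$. Then
\begin{equation}\label{Eq.Bounds}
|g_n'|\le C\ell,\qquad|P|\le C\varepsilon,\qquad|\partial_sP|\le C.
\end{equation}
All terms are supported in the interior of a square $\Omega=\{|s|,|y|\le\beta\}$ that does not depend on $N$. Moving $d-3$ derivatives onto $\Gamma$ gives
\begin{equation}\label{Eq.Repr}
NH_1(p)=\frac Nq\sum_n\int K_1\big(p-(n\ell,y)\big)g_n'(y)\,dy+\frac Nq\int_\Omega K_2(p-\xi)\,\partial_sP(\xi)\,d\xi.
\end{equation}

\smallskip
\textit{Step 4: Random translates.}
We write \eqref{Eq.Repr} as $\sum_j\E X_j(p)$, with $O(N)$ random functions $X_j$ of two types.

\emph{Type 1.} Let $m_1=\lceil C_1N\ell\rceil$. On each of the $O(1/\ell)$ segments $\Omega\cap\{s=n\ell\}$, consider the two densities
\[
\frac{m_1}{2\beta}+\frac Nq\,g_n'(y)\qquad\text{and}\qquad\frac{m_1}{2\beta}.
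\]
Both have total mass $m_1$. By \eqref{Eq.Bounds}, for large $C_1$ both lie between $m_1/(4\beta)$ and $m_1/\beta$. For each density, cut the segment into $m_1$ intervals of mass one. These have length at most $C\varepsilon$, by \eqref{Eq.Scales}. In each interval draw a point $\xi$ according to the density. Let $X_j=K_1(\cdot-\xi)$ for the first density and $X_j=-K_1(\cdot-\xi)$ for the second. The expectations add up to the first term of \eqref{Eq.Repr}.

\emph{Type 2.} Let $m_2=\lceil C_2N\rceil$ and $\widetilde P=4\beta^2NP/(qm_2)$. For large $C_2$ we have $|\partial_s\widetilde P|\le1/2$ and $|\widetilde P|\le C\varepsilon$. Draw $\xi\in\Omega$ with density $(1+\partial_s\widetilde P)/(4\beta^2)$, and put $\xi'=\xi+(\widetilde P(\xi),0)$. For each $y$, the map $s\mapsto s+\widetilde P(s,y)$ is an increasing bijection of $[-\beta,\beta]$ with derivative $1+\partial_s\widetilde P$. So $\xi'$ is uniformly distributed in $\Omega$. Take $m_2$ copies of
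\[
X_j=K_2(\cdot-\xi)-K_2(\cdot-\xi').
\]
Their expectations add up to the second term of \eqref{Eq.Repr}.

We record two properties. First, write $K_1'=\partial_yK_1$ and $K_2'=\partial_sK_2$. If $X_j$ has type $\nu$, then
\begin{equation}\label{Eq.Dipole}
X_j(p)=X_j^0(p)+\int K_\nu'(p-\zeta)\,d\mu_j(\zeta).
\end{equation}
Here $X_j^0$ is deterministic and $\mu_j$ is, up to sign, the length measure on a random segment of length at most $C\varepsilon$. For type 1 the segment joins the lower end of the interval to $\xi$. For type 2 it joins $\xi$ to $\xi'$, and $X_j^0=0$. These segments are parallel to $a_2$ or $a_1$, so $\mu_j$ gives no mass to any line $e_i\cdot\zeta=\mathrm{const}$.

Second, for every $i$ and every interval $I$, the expected number of points $\xi,\xi'$ in the strip $\{\zeta:e_i\cdot\zeta\in I\}$ is at most $CN|I|$. For type 2 this follows from the bounded densities. For type 1, the strip meets each of the $O(1/\ell)$ lines in length at most $C|I|$, and the densities there are $O(N\ell)$.

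\smallskip
\textit{Step 5: Choice of an outcome.}
We follow the dyadic argument of Beck \cite{Bec81}. Let $\mathcal N$ be an $N^{-2}$-net of $B$ with $O(N^4)$ points. Let $\Lambda\subset\R$ consist of the numbers $e_i\cdot p$, for $p\in\mathcal N$ and $1\le i\le d$, together with the multiples of $1/N$ in a fixed large interval containing all the sets $e_i\cdot\Omega+[-1,1]$.

The set $\Lambda$ cuts $\R$ into $O(N^4)$ half-open intervals. Group these by a balanced binary tree, and call the resulting intervals canonical. Each real number lies in $O(\log N)$ canonical intervals. Each half-open interval or half-line with endpoints in $\Lambda$ is a disjoint union of $O(\log N)$ of them, with the same convention at endpoints.

Associate with $X_j$ a random vector $Y_j$ with the following coordinates.
\begin{itemize}
\item[$(a)$] For $\nu\in\{1,2\}$, $i\ne l$ and canonical $I,I'$: the number $\varepsilon^{-1}\mu_j\{\zeta:e_i\cdot\zeta\in I,\ e_l\cdot\zeta\in I'\}$ if $X_j$ has type $\nu$, and zero otherwise.
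\item[$(b)$] For each $i$ and canonical $I$: the number of points ($\xi$, or $\xi$ and $\xi'$) of $X_j$ in the strip $\{e_i\cdot\zeta\in I\}$.
\end{itemize}
The $\ell^1$ norm of $Y_j$ is always at most $C\log^2N$. By Proposition \ref{Prop.BF}, we can fix outcomes for which every coordinate of $Y=\sum_j(Y_j-\E Y_j)$ is $O(\log^2N)$.

Let $p\in\mathcal N$. Outside a $\mu_j$-null set, $\zeta\mapsto K_\nu'(p-\zeta)$ is a combination, with bounded coefficients, of the indicators of $d-1$ sectors. Each sector is an intersection of two half-planes of the form $\{\pm e_i\cdot(\zeta-p)>0\}$. By \eqref{Eq.Dipole}, $\sum_j(X_j-\E X_j)(p)$ is therefore a combination of $O(\log^2N)$ coordinates $(a)$ of $Y$, with coefficients $O(\varepsilon)$. So it is $O(\varepsilon\log^4N)$. This bound extends from $\mathcal N$ to $B$, because $\sum_j(X_j-\E X_j)$ is $CN$-Lipschitz and $1/N\le\varepsilon$.

Relabel all the chosen points as $\xi_1,\dots,\xi_M$, where $M\le CN$, with signs $\tau_j=\pm1$ and types $\nu_j$. We have shown that
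\begin{equation}\label{Eq.Signed}
\Big|NH_1(p)-\sum_{j=1}^M\tau_jK_{\nu_j}(p-\xi_j)\Big|\le C\varepsilon\log^4N\qquad\text{on }B.
\end{equation}
Any subinterval $I$ of $e_i\cdot\Omega$ lies in a half-open interval of length at most $|I|+2/N$ with endpoints in $\Lambda$. The coordinates $(b)$ and the second property in Step 4 thus give, for all $i$ and all intervals $I$,
\begin{equation}\label{Eq.Count}
\#\{j:\ e_i\cdot\xi_j\in I\}\le C\big(N|I|+\log^3N\big).
\end{equation}

\smallskip
\textit{Step 6: The ridge terms.}
By \eqref{Eq.Gadget}, the function
\[
F_1(p)=\sum_j(zZ+\tau_jK_{\nu_j})(p-\xi_j)=\sum_j\tau_jK_{\nu_j}(p-\xi_j)+\sum_i\psi_i(e_i\cdot p)
\]
is a sum of $O(N)$ step symbols. Here $\psi_i(t)=z\sum_j(t-e_i\cdot\xi_j)_+$. Let $\overline\psi_i(t)$ be the mean of $\psi_i$ over $[t-\rho,t+\rho]$, where $\rho=N^{-1}\log^3N$. By \eqref{Eq.Count}, this interval contains $O(\log^3N)$ of the numbers $e_i\cdot\xi_j$. Hence
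\begin{equation}\label{Eq.Moll}
0\le\overline\psi_i''\le CN,\qquad|\overline\psi_i'|\le CN,\qquad|\overline\psi_i-\psi_i|\le CN^{-1}\log^6N.
\end{equation}
None of the constants so far depends on $\Theta$.

The set $\{\pm e_i\}$ is invariant under a quarter turn, so $\sum_i(e_i\cdot p)^2=\alpha_k|p|^2$ with $\alpha_k>0$. Define
\[
\Psi_i(t)=N\phi_i(t)+\frac{N\Theta}{\alpha_k}\,t^2-\overline\psi_i(t).
\]
If $\Theta$ is large, independently of $N$, then $\Psi_i''\ge N$ almost everywhere. So $\Psi_i^*$ has a $(1/N)$-Lipschitz derivative. Choose an integer $n_0=O(N)$ that bounds $|\Psi_i'|$ on $e_i\cdot B$, and put
\begin{align*}
\chi_i(t)&=\max_{n\in\Z,\ |n|\le n_0}\{nt-\Psi_i^*(n)\}\\
&=-n_0t-\Psi_i^*(-n_0)+\sum_{n=-n_0}^{n_0-1}\big(t-\Psi_i^*(n+1)+\Psi_i^*(n)\big)_+.
\end{align*}
The second equality holds because $\Psi_i^*$ is convex. It shows that $\chi_i(e_i\cdot p)$ is a sum of $O(N)$ step symbols. Taking for $n$ the integer nearest to $\Psi_i'(t)$ gives $0\le\Psi_i-\chi_i\le1/(8N)$ on $e_i\cdot B$.

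Finally, let $F=F_1+\sum_i\chi_i(e_i\cdot p)$. By \eqref{Eq.Split}, on $B$ we have
\[
F-N(H+\Theta|\cdot|^2)=\Big(\sum_j\tau_jK_{\nu_j}(\cdot-\xi_j)-NH_1\Big)+\sum_i\big(\psi_i-\overline\psi_i+\chi_i-\Psi_i\big)(e_i\cdot p).
\]
By \eqref{Eq.Signed} and \eqref{Eq.Moll} this is $O(\varepsilon\log^4N)$, as required.

If $\cL H=0$ on $B$, then \eqref{Eq.Split} holds with $H_1=0$. We use no points $\xi_j$, and only the error $\sum_i(\chi_i-\Psi_i)=O(1/N)$ remains. \hfill\qed

\end{document}
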